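# Forgetful or Restless? The fate of conservation laws under SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) nearly preserves the conservation laws of gradient flow as long as the sum of its squared step sizes is small. When this sum diverges, the laws are expected to converge to a *noise equilibrium* that does not depend on the initialization. We prove this principle for ReLU networks and ResNets of any depth, and disprove it for linear networks and attention. The obstruction is a torque that gradient noise exerts on non-commuting symmetries. For almost every anisotropic noise model, a two-layer linear network learns its teacher while its conserved matrix never converges. Convergence of the weights fails generically in every analytic architecture with enough such symmetries. Our main result is that for softmax attention no other principle can take its place: with a suitable finite dataset, the conserved quantities of $m$ heads follow any prescribed differential equation in $\mathbb R^m$, to any accuracy. They can remember the initialization forever, oscillate forever, or be chaotic, while the loss converges to its global minimum.

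## 1. Introduction

Conservation laws describe what a trained network retains from its initialization. They are exact for gradient flow, but networks are trained with noisy steps of positive size. This paper asks what becomes of the laws when such training goes on indefinitely.

**Conservation laws.** The balancedness laws of linear and ReLU networks (Du et al., 2018) are complete in the shallow case (Marcotte et al., 2023). Marcotte et al. (2025) determined the laws of convolutional, residual and single-head attention blocks. Later work treats multi-head attention (Tran et al., 2026; Nguyen & Montúfar, 2026) and whole Transformers, none of whose laws survives exactly under gradient steps (arXiv:2612.47272). For SGD with steps $\tau_k$, Marcotte et al. (2025, Proposition 5.1) bound the variation of a law by $O(\sum_k\tau_k^2)$. This leaves open the long run of schedules such as $\tau_k=\tau/\sqrt{k+1}$.

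**Noise equilibrium.** Kunin et al. (2021) and Ziyin et al. (2023) computed the drift of the laws in continuous-time models of SGD. Ziyin et al. (2024) showed that along a one-parameter symmetry this drift points towards a unique point where the gradient noise is balanced. Imposing this balance for all symmetries at once gives the *noise equilibrium principle*: SGD forgets the initial values of the laws and selects the least noisy parameters representing the learned function. The principle has been used to explain sharpening and the universality of learned representations (Ziyin et al., 2024; 2025). Related balance equations hold in a steady state (arXiv:2612.42779). These arguments identify where SGD would stop, and do not show that it stops.

**SGD near a manifold of minimizers.** Building on Katzenberger (1991), Blanc et al. (2020) and Damian et al. (2021), Li et al. (2022) obtained the small-step limit of SGD over $O(\tau^{-2})$ iterations. For label noise it is a gradient flow. It is not one in general: the last two papers design a loss on which SGD travels around a circle of minimizers. Circulating currents in SGD were also discussed by Chaudhari & Soatto (2018). We start from the limit of Li et al. and study it on the symmetry orbits of standard architectures.

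**Our contributions.** We split the slow motion along an orbit into a gradient term and a torque, and show that it governs discrete SGD for all time (Theorem 2.3). For ReLU networks and ResNets we prove the noise equilibrium principle almost surely, with no assumption on the Hessian or on boundedness of the weights (Theorem 3.1). We then disprove it for generic two-layer linear networks (Theorem 4.1), and show that the weights generically fail to converge in a class of architectures that covers Transformers (Theorem 4.2). Finally, we prove that the laws of an attention layer can follow arbitrary dynamics (Theorem 4.3, Corollary 4.4).

## 2. Conservation laws for SGD over long times

We consider
$$\theta_{k+1}=\theta_k-\tau_k\nabla\ell_{Z_k}(\theta_k)\in\mathbb R^D,$$
with i.i.d. samples or mini-batches $Z_k$, and write $L=\mathbb E\,\ell_Z$. Throughout, the steps are positive and non-increasing, and
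$$\sum_k\tau_k^2=\infty,\qquad \sum_k\tau_k^3<\infty .$$
An event holds *with high probability* if its probability tends to $1$ as $\sum_k\tau_k^3\to0$. For $\tau_k=\tau/\sqrt{k+1}$, this means as $\tau\to0$.

### 2.1. Symmetries and noise equilibria

Let $G\subset GL(D)$ be a closed connected group, stable under transposition, that leaves every $\ell_Z$ invariant. Its Lie algebra splits as $\mathfrak g=\mathfrak g_{\rm sym}\oplus\mathfrak g_{\rm skew}$. The polar decomposition reads $G=O_G\exp(\mathfrak g_{\rm sym})$, where $O_G=G\cap O(D)$. For $T\in G$ and $\xi\in\mathfrak g$, invariance gives
$$\nabla\ell_Z(T\theta)=T^{-\top}\nabla\ell_Z(\theta),\qquad\langle\nabla\ell_Z(\theta),\xi\theta\rangle=0.\tag{1}$$
Each $\xi\in\mathfrak g_{\rm sym}$ yields a conservation law $h_\xi(\theta)=\langle\theta,\xi\theta\rangle$ of gradient flow. Under SGD, (1) gives exactly
$$h_\xi(\theta_{k+1})-h_\xi(\theta_k)=\tau_k^2\,h_\xi\big(\nabla\ell_{Z_k}(\theta_k)\big).\tag{2}$$
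For example, $GL^+(r)$ acts on an attention head by $(Q,K)\mapsto(TQ,T^{-\top}K)$, and the laws are the entries of $QQ^\top-KK^\top$.

Let $\Sigma(\theta)=\mathbb E[\nabla\ell_Z\nabla\ell_Z^\top]$ and $\Phi=\operatorname{tr}\Sigma$. We call $\theta$ a *noise equilibrium* if (2) has mean zero at $\theta$ for all $\xi\in\mathfrak g_{\rm sym}$. Since $d\Phi(\theta)[\xi\theta]=-2\operatorname{tr}(\xi\Sigma)$, these are the critical points of $\Phi$ on the orbits of $G$. The following is the convexity argument of Kempf & Ness (1979).

**Lemma 2.1.** *If $T\mapsto\Phi(T\theta)$ is proper, the noise equilibria in $G\theta$ are the minimizers of $\Phi$ on $G\theta$, and they form a single $O_G$-orbit.*

*Proof.* A minimizer $\theta'$ exists, and $\Phi$ is $O_G$-invariant. For $0\ne\xi\in\mathfrak g_{\rm sym}$, the function $t\mapsto\Phi(e^{t\xi}\theta')$ is a non-constant sum of exponentials with nonnegative coefficients. Its second derivative is positive, so $t=0$ is its only critical point. ∎

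### 2.2. The slow flow

**Definition 2.2.** Assume that $Z$ takes finitely many values and that the $\ell_Z$ are smooth on a $G$-invariant open set $\Theta$. An orbit $M=G\theta^\star\subset\Theta$ is *regular* if:

1. $T\mapsto T\theta^\star$ is an embedding with closed image;
2. $\nabla L=0$ on $M$, and $H=\nabla^2L$ is positive definite on the normal spaces $\mathcal N_\theta=(\mathfrak g\theta)^\perp$;
3. $\Phi$ is proper on $M$.

On such an orbit, $H$ and $\Sigma$ are supported on $\mathcal N_\theta$. Let $C$ solve $HC+CH=\Sigma$ on that space. The *slow flow* $\varphi_s$ is the flow of the tangent field $\chi$ on $M$ defined by
$$\langle\chi(\theta),\xi\theta\rangle=\operatorname{tr}(\xi^\top HC)\qquad\text{for all }\xi\in\mathfrak g.\tag{3}$$
It commutes with $O_G$. Write $HC=\frac12\Sigma+\Omega$, where $\Omega=\frac12[H,C]$ is skew. Then
$$\chi=-\tfrac14\nabla_M\Phi+Y,\qquad\langle Y,\xi\theta\rangle=\operatorname{tr}(\xi^\top\Omega).\tag{4}$$
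We call $Y$ the *torque*. It is absent from the drift of the laws, which is $\frac{d}{ds}h_\xi=\operatorname{tr}(\xi\Sigma)$. In particular, every zero of $\chi$ is a noise equilibrium. But the torque moves the point at which this drift is evaluated.

Let $\Psi(\theta)$ be the limit of the gradient flow from $\theta$, when this flow stays in $\Theta$ and converges to a point of $M$. An *attractor* is a compact invariant set that attracts a neighborhood uniformly.

**Theorem 2.3.** *Let $M$ be a regular orbit.*

*(a) Almost surely, if $(\theta_k)$ is bounded and $\operatorname{dist}(\theta_k,M)\to0$, its set of limit points is forward invariant under $\varphi$.*

*(b) If $\Psi(\theta_0)$ lies in the basin of an attractor $\mathcal A$ of $\varphi$, then $\operatorname{dist}(\theta_k,\mathcal A)\to0$ with high probability.*

See Appendix A for the proof. By (4) and Lemma 2.1, the noise equilibrium principle therefore holds when $Y=0$. This is the case if $\mathfrak g_{\rm skew}=0$, or if $\Sigma$ is proportional to $H$.

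## 3. The case of ReLU networks and ResNets

Here the symmetries rescale the hidden channels. A vector $u\in\mathbb R^q$ acts on each weight by $\theta_e\mapsto e^{\langle\alpha_e,u\rangle}\theta_e$, and the laws are the coordinates of $h(\theta)=\sum_e\theta_e^2\alpha_e$. We assume:
$$\text{for every }u\neq0\text{ there is a weight }e\text{ with }\langle\alpha_e,u\rangle<0.\tag{5}$$
This holds for feedforward ReLU networks and for the convolutional ResNets of Marcotte et al. (2025). Indeed, the numbers $\langle\alpha_e,u\rangle$ sum to zero along each input–output path, and they all vanish only if $u=0$.

In this section the law of $Z$ is arbitrary, and $\nabla\ell_Z$ is any measurable field satisfying (1). Backpropagation with a fixed value of $\mathrm{ReLU}'(0)$ is one. Call a parameter $\vartheta$ *noisy* if:

- $\nabla\ell_Z$ is bounded near $\vartheta$, uniformly in $Z$;
- for every $e$ with $\alpha_e\neq0$, we have $\vartheta_e\neq0$, and $\mathbb E(\partial_e\ell_Z)^2$ is continuous and positive at $\vartheta$.

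By (5), the orbit of a noisy parameter contains exactly one noise equilibrium.

**Theorem 3.1 (ResNets forget).** *Almost surely, the following holds. If $T_k\theta_k\to\vartheta$ for some rescalings $T_k$ and some noisy $\vartheta$, then $\theta_k$ converges to the noise equilibrium of $G\vartheta$.*

See Appendix B for the proof. The limit $\vartheta$ may be random and degenerate, and the $T_k$ are not assumed bounded. Given the learned network, the final values of all the laws are thus independent of the initialization and of the schedule. Theorem 2.3 shows that the hypothesis is met with high probability near a regular orbit of noisy parameters.

## 4. The case of linear networks and Transformers

The commutator of two symmetric matrices is skew. As soon as two laws fail to commute, a torque is therefore possible.

### 4.1. Two-layer linear networks

Let $U,V\in\mathbb R^{n\times n}$ with $n\ge2$, and let $\ell=\frac12\|UVx-y\|^2$ with $y=Wx+\varepsilon$. The vectors $x$ and $\varepsilon$ are independent and finitely supported, with $\mathbb E\,xx^\top=I$, $\mathbb E\,\varepsilon=0$ and $\mathbb E\,\varepsilon\varepsilon^\top=\Gamma\succ0$. Noise equilibria of such models were computed by Ziyin et al. (2024). The conserved matrix is $\mu=U^\top U-VV^\top$.

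**Theorem 4.1.** *The following holds for almost every $(W,\Gamma)$.*

*(a) From every initialization, SGD has probability zero of converging to the set of noise equilibria in $\{UV=W\}$.*

*(b) From almost every initialization, with high probability, the weights stay bounded, $U_kV_k\to W$, and $\mu(\theta_k)$ has no limit.*

See Appendix C for the proof. By (2), the drift of the laws still averages to zero over time along a bounded run. The theorem shows that this average cannot be read as an equation for the weights.

### 4.2. Generic data for deeper architectures

Let $g(\theta,x)$ be a scalar-valued $G$-invariant network, and let $\theta^\star$ be a teacher. A *teacher dataset* draws the input $x_i$ with probability $p_i>0$ and labels it $g(\theta^\star,x_i)\pm\sigma_i$, with a fair sign. We use the loss $\frac12(g-y)^2$. Then $\theta^\star$ is a global minimizer. On its orbit, with $w_i=\nabla_\theta g(\theta,x_i)$,
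$$H=\sum_ip_i\,w_iw_i^\top,\qquad\Sigma=\sum_ip_i\sigma_i^2\,w_iw_i^\top.\tag{6}$$
If all the $\sigma_i$ are equal, there is no torque. That case is exceptional.

**Theorem 4.2.** *Let $g$ be real analytic in $(\theta,x)$ on a Euclidean space, and let $M=G\theta^\star$ be regular for some teacher dataset. Assume that some $\kappa\in\mathfrak g_{\rm skew}$ has rank greater than $2\dim G$. Then, for almost every teacher dataset with $n\ge D+2$ inputs, $\chi$ has no zero. Consequently SGD has probability zero of converging to a point of $M$.*

See Appendix E for the proof. The rank condition holds when $G$ is the product of the head symmetries of a Transformer of any depth, with even head dimension $r$ smaller than the embedding dimension $d$. Each query–key or value–output pair contributes $2rd$ to the rank and $r^2$ to $\dim G$. Regularity requires in particular that the teacher be identifiable to first order, up to $G$.

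### 4.3. One attention layer: arbitrary dynamics

One could still hope that the remaining motion is a harmless rotation, so that rotation-invariant laws converge to a canonical value. We now rule this out. For tokens $X\in\mathbb R^{N\times d}$, consider the pooled attention layer
$$g(\theta,X)=\sum_{j=1}^m\mathbf 1^\top\operatorname{softmax}(XQ_j^\top K_jX^\top)\,Xv_j,\tag{7}$$
where $Q_j,K_j\in\mathbb R^{2\times d}$ and $v_j\in\mathbb R^d$ are all trained. Here $G=GL^+(2)^m$. We follow the rotation-invariant laws
$$h=(h_1,\dots,h_m),\qquad h_j=\|Q_j\|_F^2-\|K_j\|_F^2 .$$

**Theorem 4.3 (Universality).** *Let $F$ be a smooth vector field on $\mathbb R^m$, let $B$ be a closed ball, and let $\eta>0$. Set $N=7m+1$. There are a dimension $d$, a teacher $\theta^\star$ and a finite teacher dataset for (7) such that:*

1. *$M=G\theta^\star$ is a regular orbit of global minimizers. In particular, its noise equilibrium is unique up to rotations.*
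2. *The slow flow on $M/O_G$ is tangent to a normally attracting manifold, which $h$ maps diffeomorphically onto a neighborhood of $B$.*
3. *On this manifold,*
$$\frac{dh}{ds}=\tilde F(h),\qquad\text{with}\quad\|\tilde F-F\|_{C^1(B)}\le\eta .$$

See Appendix F for the proof. The construction uses pairs of samples, one noisy and one clean. Each pair exerts a torque on one head, with a strength that depends on the scales of all the heads. Sums of such torques are dense among smooth functions.

**Corollary 4.4.** *There are teacher datasets for (7) on which the following holds with high probability, together with $L(\theta_k)\to\min L$.*

*(a) Permanent memory. With one head and any prescribed $q$, there are nonempty open sets of initializations $\mathcal U_1,\dots,\mathcal U_q$ and distinct numbers $c_1,\dots,c_q$ such that $h(\theta_k)\to c_i$ from $\theta_0\in\mathcal U_i$. All these runs learn the same function.*

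*(b) Perpetual oscillation. With two heads, from a nonempty open set of initializations, the limit points of $h(\theta_k)$ form a simple closed curve.*

*Proof.* Choose $F$ with $q$ hyperbolic sinks, or with a hyperbolic attracting cycle, inside $B$. These persist for $\tilde F$ when $\eta$ is small. By normal attraction they are attractors in $M/O_G$, so their preimages are attractors in $M$. Apply Theorem 2.3(b). In case (b), Theorem 2.3(a) shows that the limit set covers the whole cycle. ∎

The same argument applies to any structurally stable attractor. With three heads and a suspension of the Plykin attractor, SGD approaches a set on which the slow flow is chaotic.

## Conclusion

Over long times, the rescaling laws of ReLU networks and ResNets converge to values fixed by the learned network and its noise. The laws of attention are subject to a torque, and input-dependent label noise is enough to make them follow arbitrary dynamics.

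Our results concern plain SGD at minimizers where the noise does not vanish. Regularity is proved for the models of Theorems 4.1 and 4.3, and is a hypothesis for deep Transformers. The datasets of Theorem 4.3 are constructed, and we do not estimate the size of the torque on natural data. Weight decay, momentum and adaptive methods are not treated.

## References

- Bah, B., Rauhut, H., Terstiege, U., Westdickenberg, M. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Inf. Inference*, 2022. arXiv:1910.05505.
- Benaïm, M. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- Blanc, G., Gupta, N., Valiant, G., Valiant, P. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
- Chaudhari, P., Soatto, S. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. *ICLR*, 2018.
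- Damian, A., Ma, T., Lee, J. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.
- Du, S., Hu, W., Lee, J. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.
- Falconer, K. Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.*, 1983.
- Fenichel, N. Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.*, 1971.
- Fenichel, N. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 1979.
- Katzenberger, G. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 1991.
- Kempf, G., Ness, L. The length of vectors in representation spaces. *Lecture Notes in Math.* 732, 1979.
- Kunin, D., et al. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.
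- Li, Z., Wang, T., Arora, S. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
- Marcotte, S., Gribonval, R., Peyré, G. Abide by the law and follow the flow. *NeurIPS*, 2023.
- Marcotte, S., Gribonval, R., Peyré, G. Transformative or conservative? Conservation laws for ResNets and Transformers. *ICML*, 2025.
- Nguyen, K., Montúfar, G. On parameter symmetries and conservation laws in gradient flow. arXiv:2609.34549, 2026.
- Stewart, G. W. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 1989.
- Tran, V.-H., et al. Conservation laws for modern neural architectures. arXiv:2606.17816, 2026.
- Ziyin, L., Li, H., Ueda, M. Law of balance and stationary distribution of stochastic gradient descent. Preprint, 2023.
- Ziyin, L., Wang, M., Li, H., Wu, L. Parameter symmetry and noise equilibrium of stochastic gradient descent. *NeurIPS*, 2024.
- Ziyin, L., Xu, Y., Chuang, I. Neural thermodynamics: entropic forces in deep and universal representation learning. Preprint, 2025.
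- *Layer dynamics in the steady state of SGD.* arXiv:2612.42779.
- *Lost in discretization: which conservation laws survive gradient steps?* arXiv:2612.47272.

## A. Proof of Theorem 2.3 (SGD follows the slow flow)

We use the following fact (Falconer, 1983; see also Li et al., 2022). For a smooth loss and a manifold of minimizers with positive definite normal Hessian, the domain of $\Psi$ is an open neighborhood of the manifold, and $\Psi$ is $C^2$.

Clearly $\partial\Psi\,\nabla L=0$. At $p\in M$, the map $\partial\Psi(p)$ fixes the tangent space and kills the range of $H$. It is therefore the orthogonal projector onto the tangent space.

*Step 1: $\chi=\frac12\partial^2\Psi[\Sigma]$ on $M$.* Let $y\in\mathcal N_p$. Since $\Psi(p+ty)=p+\frac{t^2}2\partial^2\Psi[y,y]+o(t^2)$ lies in $M$, the vector $\partial^2\Psi[y,y]$ is tangent.

Write $\nabla L(p+ty)=tHy+t^2z+o(t^2)$. The terms of order $t^2$ in $\partial\Psi\,\nabla L=0$ and in $\langle\nabla L,\xi\theta\rangle=0$ give
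$$\partial^2\Psi[y,Hy]+\partial\Psi(p)z=0,\qquad\langle z,\xi p\rangle+\langle Hy,\xi y\rangle=0 .$$
Hence $\langle\partial^2\Psi[y,Hy],\xi p\rangle=\langle Hy,\xi y\rangle$. Averaging over $y$ with second moment $C$ gives (3) for $\frac12\partial^2\Psi[\Sigma]$.

*Step 2: the normal motion.* Fix a compact set $\mathcal K\subset M$. On a small neighborhood of it, $f=L-L(\theta^\star)$ is comparable to $\operatorname{dist}(\cdot,M)^2$ and to $\|\nabla f\|^2$, and $\|\Psi(\theta)-\theta\|=O(\sqrt f)$. Let $\mathcal U$ be a smaller compact neighborhood.

Start at a time $n$ with $\theta_n\in\mathcal U$ and $\tau_n$ small. Let $\nu$ be the exit time from $\mathcal U$. Write $f_k=f(\theta_k)$, $\epsilon_n=\sum_{k\ge n}\tau_k^3$, and $\mathbb E_k$ for the expectation given $Z_0,\dots,Z_{k-1}$.

For $n\le k<\nu$ we have $f_{k+1}-f_k=-\tau_k\langle\nabla f,\nabla\ell_{Z_k}\rangle+O(\tau_k^2)$. Thus, for some $c>0$,
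$$\mathbb E_kf_{k+1}\le(1-c\tau_k)f_k+O(\tau_k^2),$$
$$\mathbb E_kf_{k+1}^2\le(1-2c\tau_k)f_k^2+O(\tau_k^2f_k+\tau_k^4)\le(1-c\tau_k)f_k^2+O(\tau_k^3).$$
Multiply the first inequality by $\tau_k$ and sum, using $\tau_{k+1}\le\tau_k$. Apply the supermartingale maximal inequality to the second. We obtain
$$\mathbb E_n\sum_{n\le k<\nu}\tau_k^2f_k=O(\tau_n+\epsilon_n),\qquad\mathbb P_n\Big(\sup_{n\le k\le\nu}f_k\ge\rho\Big)\le\frac{f_n^2+O(\epsilon_n)}{\rho^2}.\tag{8}$$
Almost surely on $\{\nu=\infty\}$, the second inequality also shows that $f_k^2$ converges and that $\sum\tau_kf_k^2<\infty$. Hence $f_k\to0$.

*Step 3: the tangential motion.* Let $p_k=\Psi(\theta_k)$. The first-order term of $p_{k+1}-p_k$ is $-\tau_k\partial\Psi(\theta_k)\nabla\ell_{Z_k}(\theta_k)$. It has conditional mean zero. It is also $O(\tau_k\sqrt{f_k})$, because sample gradients at points of $M$ are normal by (1). Taylor's formula and Step 1 give
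$$p_{k+1}-p_k=\tau_k^2\big(\chi(p_k)+e_k\big)+\zeta_k .$$
Here $e_k\to0$ uniformly as $f_k+\tau_k\to0$, and $\zeta_k=O(\tau_k\sqrt{f_k}+\tau_k^2)$ is a martingale difference.

By (8), the stopped martingale $\sum\zeta_k$ converges almost surely, and its supremum has second moment $O(\tau_n+\epsilon_n)$. Put $s_k=\sum_{i<k}\tau_i^2$ and fix a horizon $S$. By Gronwall's lemma, the errors
$$\|p_k-\varphi_{s_k-s_j}(p_j)\|,\qquad n\le j\le k\le\nu,\quad s_k-s_j\le S,\tag{9}$$
are uniformly small once the steps, the $f_k$ and the partial sums of the $\zeta_k$ are small. On $\{\nu=\infty\}$ they tend to $0$ almost surely as $j\to\infty$. Thus $(p_k)$ is an asymptotic pseudotrajectory in the sense of Benaïm (1999).

*Step 4: conclusion.* The event in (a) is covered by countably many events $\{\nu=\infty\}$, indexed by $n$ and by an exhaustion of $M$. If $p$ is a limit point, (9) shows that $\varphi_s(p)$ is one for every $s\ge0$.

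For (b), take a compact neighborhood $\mathcal K_0$ of $\mathcal A\cup\{\Psi(\theta_0)\}$ in the basin. Choose $S>1$ such that, for $s\ge S-1$, the sets $\varphi_s(\mathcal K_0)$ lie in a fixed compact subset of the interior of $\mathcal K_0$. Let $\mathcal K$ be a compact neighborhood, in the basin, of the forward orbit of $\mathcal K_0$.

Over a bounded range of $\sum\tau_k$, the accumulated noise has variance $O(\tau_0)$, so SGD follows gradient flow in probability. With high probability it therefore reaches any prescribed neighborhood of $\Psi(\theta_0)$, at a deterministic time $n$.

By (8) and Step 3, the $f_k$ and the errors (9) then stay as small as we wish, with probability as close to $1$ as we wish. By induction over windows of slow length between $S-1$ and $S$, the sequence $p_k$ stays in $\mathcal K$ and ends each window in $\mathcal K_0$. Thus $\nu=\infty$. Finally, (9) tends to zero for every horizon and $\mathcal A$ attracts $\mathcal K$ uniformly, so $\operatorname{dist}(\theta_k,\mathcal A)\to0$. ∎

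## B. Proof of Theorem 3.1 (ResNets forget)

Weights with $\alpha_e=0$ converge by hypothesis, and we omit them. We use a form of a lemma of Stewart (1989).

**Lemma B.1.** *There is a constant $c_0$ with the following property. If $\sum_ey_e\alpha_e=0$ and $\operatorname{sign}y_e=\operatorname{sign}(\langle\alpha_e,u\rangle+z_e)$ for all $e$, then $\|u\|\le c_0\|z\|$.*

*Proof.* Otherwise, rescale and extract a sequence with $z\to0$, with $u$ tending to a unit vector $\bar u$, and with a fixed sign pattern. Fix one admissible $y$ with this pattern. Then $y_e\langle\alpha_e,\bar u\rangle\ge0$ for all $e$, and $\langle\alpha_e,\bar u\rangle=0$ when $y_e=0$. These products sum to zero, so every $\langle\alpha_e,\bar u\rangle$ vanishes. This contradicts (5). ∎

*Step 1: the rescaling varies slowly.* We may take $\vartheta$ to be the noise equilibrium of its orbit. With $\lambda_e=\mathbb E(\partial_e\ell_Z(\vartheta))^2>0$, this means $\sum_e\lambda_e\alpha_e=0$. The function
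$$P(u)=\tfrac12\sum_e\vartheta_e^2e^{2\langle\alpha_e,u\rangle}$$
is strictly convex and superlinear by (5). So there is a unique $u_k$ with $\nabla P(u_k)=h(\theta_k)$.

For large $k$, put $a_{k,e}=\log(\theta_{k,e}/\vartheta_e)$. By hypothesis, $a_{k,e}=\langle\alpha_e,u_k'\rangle+o(1)$ for some $u'_k$. We apply Lemma B.1 twice.

- With $y_e=\theta_{k,e}^2-\vartheta_e^2e^{2\langle\alpha_e,u_k\rangle}$, it gives $u_k'-u_k\to0$.
- With $y_e=\theta_{k,e}(\theta_{k+1,e}-\theta_{k,e})$, which is admissible by (1), it gives $u'_{k+1}-u'_k\to0$.

Hence
$$a_{k,e}=\langle\alpha_e,u_k\rangle+o(1)=\langle\alpha_e,u_{k+1}\rangle+o(1).\tag{10}$$
It remains to prove that $u_k\to0$.

*Step 2: a Lyapunov function.* As in mirror descent, let $\mathcal V(u)=P(0)-P(u)+\langle\nabla P(u),u\rangle$. It vanishes at $0$ and increases strictly along rays. Put $\gamma_{k,e}=(\theta_{k,e}\,\partial_e\ell_{Z_k}(\theta_k))^2$. Convexity of $P$ and (2) give
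$$\mathcal V(u_{k+1})-\mathcal V(u_k)\le\langle h(\theta_{k+1})-h(\theta_k),u_{k+1}\rangle=\tau_k^2\sum_e\langle\alpha_e,u_{k+1}\rangle\,e^{-2a_{k,e}}\,\frac{\gamma_{k,e}}{\vartheta_e^2}.$$
The quantity $\gamma_{k,e}$ is invariant under rescaling. It is therefore eventually bounded, uniformly in $Z_k$, and $\mathbb E_k\gamma_{k,e}\to\vartheta_e^2\lambda_e$.

Let $\psi(a)=\max(ae^{-2a},-R)$, which is bounded and Lipschitz. We have $(a+o(1))e^{-2a}\le\psi(a)+o(1)$, uniformly in $a$. By (10),
$$\mathcal V(u_{k+1})-\mathcal V(u_k)\le\tau_k^2\Big(\sum_e\psi(a_{k,e})\frac{\gamma_{k,e}}{\vartheta_e^2}+o(1)\Big).\tag{11}$$

Set $\mathcal W(u)=\sum_e\lambda_e\psi(\langle\alpha_e,u\rangle)$. Choose the integer $R$ so large that $\mathcal W\le-1$ whenever one term is truncated. The other $u$ form a bounded set by (5). On this set,
$$\mathcal W(u)=\sum_e\lambda_e\langle\alpha_e,u\rangle\big(e^{-2\langle\alpha_e,u\rangle}-1\big)<0\qquad(u\ne0).$$
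So $\mathcal W$ is at most a negative constant outside each neighborhood of $0$.

*Step 3: averaging.* For positive rationals $R,b,b'$, the series
$$\sum_k\tau_k^2\,b^{-2}\,\psi\big(\log|\theta_{k,e}/b|\big)\big(\gamma_{k,e}\wedge b'-\mathbb E_k[\gamma_{k,e}\wedge b']\big)$$
is an $L^2$-bounded martingale. Almost surely, all these series converge. On such a run, take $b'$ large and $b$ close to $|\vartheta_e|$. Then (11) shows that, for every $\eta>0$ and all large $n\le n'$,
$$\mathcal V(u_{n'})-\mathcal V(u_n)\le\eta+\sum_{n\le k<n'}\tau_k^2\big(\mathcal W(u_k)+\eta\big).$$

Fix $\rho>0$, and take $\eta<\rho$ such that $\mathcal W\le-2\eta$ on $\{\mathcal V\ge\rho\}$. Since $\sum\tau_k^2=\infty$, the set $\{\mathcal V<\rho\}$ is visited infinitely often. Applying the inequality from the last visit before $n'$ gives $\limsup\mathcal V(u_{n'})\le2\rho$. Thus $u_k\to0$. ∎

## C. Proof of Theorem 4.1 (two-layer linear networks)

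Take $W$ invertible. The set $\{UV=W\}$ consists of two disjoint closed orbits of $(U,V)\mapsto(UT^{-1},TV)$, where $T\in GL^+(n)$.

Put $\mathcal J\Lambda=(\Lambda V^\top,U^\top\Lambda)$. On these orbits, $\nabla\ell=-\mathcal J(\varepsilon x^\top)$ and $H=\mathcal J\mathcal J^*$. Also $\Phi=\operatorname{tr}\Gamma\,\|V\|^2+n\operatorname{tr}(U^\top\Gamma U)$. Both orbits are therefore regular, and
$$\frac{d\mu}{ds}=\operatorname{tr}\Gamma\;VV^\top-n\,U^\top\Gamma U.\tag{12}$$

*Step 1: the torque.* Let $A=UU^\top$ and $A'=V^\top V$, so that $\mathcal J^*\mathcal J\Lambda=A\Lambda+\Lambda A'$. Work in orthonormal eigenbases of $A$ and $A'$, with eigenvalues $\alpha_i$ and $\beta_a$. Then $C$ is the second moment of $\mathcal J\Lambda$, where $\Lambda$ is a random matrix with
$$\mathbb E\,\Lambda_{ia}\Lambda_{jb}=\frac{\delta_{ab}\,\Gamma_{ij}}{\alpha_i+\alpha_j+2\beta_a}.$$
Put $E=A\Lambda+\Lambda A'$. For a skew $n\times n$ generator $\kappa$, the right side of (3) is
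$$\mathbb E\operatorname{tr}(U\kappa U^\top\Lambda E^\top)-\mathbb E\operatorname{tr}(V^\top\kappa V\,E^\top\Lambda).$$
The second term vanishes because $\mathbb E[E^\top\Lambda]$ is diagonal. The first vanishes for all $\kappa$ exactly when $\mathbb E[\Lambda E^\top]$ is symmetric. The $(i,j)$ and $(j,i)$ entries of this matrix differ by
$$(\alpha_j-\alpha_i)\,\Gamma_{ij}\sum_a\frac1{\alpha_i+\alpha_j+2\beta_a}.$$
Hence $Y=0$ if and only if $[A,\Gamma]=0$.

*Step 2: no trajectory stays among the equilibria.* Put $\bar\Gamma=n\Gamma/\operatorname{tr}\Gamma$. At a noise equilibrium, (12) gives
$$WW^\top=A\bar\Gamma A,\qquad\mu=U^\top(I-\bar\Gamma)U .$$
For almost every $(A,\Gamma)$, we have $[A,\Gamma]\ne0$ and the matrix $(I-\bar\Gamma)A$ has simple spectrum. For the latter, diagonal examples show that the discriminant is not identically zero.

For fixed $\Gamma$, the map $A\mapsto A\bar\Gamma A$ sends null sets to null sets, and $W\mapsto WW^\top$ is a submersion. So for almost every $(W,\Gamma)$, each noise equilibrium has $\chi\neq0$ and a matrix $\mu$ with simple spectrum.

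Suppose that a forward trajectory stayed among the equilibria. Then $\mu$ would be constant along it. Rotations act on $\mu$ by conjugation, so by Lemma 2.1 only finitely many equilibria share this value of $\mu$. The trajectory would be constant, which is impossible. Theorem 2.3(a) now gives (a).

*Step 3: a global attractor.* On each orbit, $\|\mu\|^2=\|A\|^2+\|A'\|^2-2\|W\|^2$ is proper. By (12),
$$\frac12\frac d{ds}\|\mu\|^2=\operatorname{tr}\Gamma\,\big(\|W\|^2-\|A'\|^2\big)-n\operatorname{tr}\big(\Gamma(A^2-WW^\top)\big)\le c_1-c_2\|\mu\|^2,$$
with $c_2>0$. So each orbit has a global attractor.

Gradient flow on a two-layer linear network with full-rank inputs converges to a global minimizer from almost every initialization (Bah et al., 2022, Theorem 39 of the arXiv version). By Theorem 2.3(b), with high probability the weights are bounded and $U_kV_k\to W$.

If $\mu(\theta_k)$ converged, $\mu$ would be constant on the forward invariant limit set. That set would then consist of noise equilibria, contradicting Step 2. ∎

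## D. Two facts on the Lyapunov equation

For $H\succeq0$ and $\Sigma$ supported on the range of $H$, write $\mathcal M(H,\Sigma)=HC$, where $HC+CH=\Sigma$ on that range. In an eigenbasis of $H$, its entries are $\lambda_i\Sigma_{ij}/(\lambda_i+\lambda_j)$. It is thus unchanged when $H$ is multiplied by a positive constant. If $H$ has rank one or two, the same expression gives
$$\mathcal M(H,\Sigma)=\frac\Sigma2+\frac{[H,\Sigma]}{2\operatorname{tr}H}.\tag{13}$$

**Lemma D.1.** *Let $H_0\succeq0$, $R\succ0$ and $\Sigma$ depend smoothly on a parameter, with $H_0$ of constant rank. Then $\mathcal M(H_0+\delta R,\Sigma)$ extends smoothly to $\delta=0$. In blocks along $\operatorname{range}H_0\oplus\ker H_0$, its value there is*
$$\begin{pmatrix}\mathcal M(H_0,\Sigma_{11})&\Sigma_{12}\\0&\mathcal M(R_{22},\Sigma_{22})\end{pmatrix}.$$

*Proof.* The spectral projector onto the small eigenvalues is smooth. After a smooth orthogonal change of basis, equal to the identity at $\delta=0$, we have $H_0+\delta R=\operatorname{diag}(H_1,\delta H_2)$. Here $H_1$ and $H_2$ are smooth and positive definite, and $H_2=R_{22}$ at $\delta=0$.

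The diagonal blocks of $\mathcal M$ are $\mathcal M(H_i,\Sigma_{ii})$. The other two are $H_1C_{12}$ and $\delta H_2C_{12}^\top$, where $H_1C_{12}+\delta C_{12}H_2=\Sigma_{12}$. This linear equation is invertible at $\delta=0$. ∎

## E. Proof of Theorem 4.2 (generic data)

By regularity, the gradients $\nabla_\theta g(\theta^\star,x)$ span $\mathcal N_{\theta^\star}$. By analyticity, so do those of almost every $(x_1,\dots,x_{n-2})$. Fix such inputs. The orbit is then regular for all positive $p_i$ and $\sigma_i$, since the corresponding functions $\Phi$ are comparable.

Use the variables $p_i$ and $b_i=p_i\sigma_i^2$. We drop the normalization of the $p_i$, which does not affect the zeros of $\chi$.

By the proof of Lemma 2.1, the noise equilibrium is a nondegenerate minimum on $M/O_G$. It therefore depends analytically on $(x_{n-1},x_n,b)$, and it does not depend on $p$. The value of $\|\chi\|^2$ there is analytic in $(x_{n-1},x_n,p,b)$ on a connected domain, and is continuous up to $b_{n-1}=b_n=0$. It suffices to show that it is not identically zero. Suppose that it is, and set $b_{n-1}=b_n=0$.

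*Step 1: an anisotropic equilibrium.* Let $\Pi_\theta$ be the projector onto $\mathcal N_\theta$. As $b$ varies, $\Sigma(\theta^\star)$ fills an open subset of a linear space of dimension at least $D-\dim G$. The rank hypothesis gives
$$D-\dim G>\dim G\ge\dim\mathfrak g_{\rm sym}+1 .$$
If $\Sigma=\lambda\Pi$ at some $T\theta^\star$, then $\Sigma(\theta^\star)=\lambda T^\top\Pi_{T\theta^\star}T$. This matrix depends only on $\lambda$ and on the coset $O_GT$, hence on $\dim\mathfrak g_{\rm sym}+1$ parameters. So we can fix $b$ such that $\Sigma$ is not a multiple of $\Pi$ at the equilibrium $\theta$.

*Step 2: two dominant inputs.* We have $\operatorname{rank}(\Pi\kappa\Pi)\ge\operatorname{rank}\kappa-2\dim G>0$. Let $w,w'$ be the normalized gradients of $x_{n-1},x_n$ at $\theta$. By analyticity, $\langle\kappa w,w'\rangle\neq0$ for a dense set of these pairs of inputs.

For such a pair and $0<t<1$, choose $p$ so that
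$$H=H_0+\delta R,\qquad H_0=t\,ww^\top+(1-t)\,w'w'^\top,$$
where $R$ comes from the first $n-2$ inputs. By assumption, $\operatorname{tr}(\kappa^\top\mathcal M(H,\Sigma))=0$. Let $\delta\to0$. By Lemma D.1 and (13), $\operatorname{tr}(\kappa^\top[H_0,\Sigma_{11}])$ does not depend on $t$.

Skew forms on a plane are all proportional. So $\langle w,[H_0,\Sigma]w'\rangle$ does not depend on $t$ either. With $\lambda(w)=\langle w,\Sigma w\rangle$, this reads
$$2\langle w,\Sigma w'\rangle=\big(\lambda(w)+\lambda(w')\big)\langle w,w'\rangle.\tag{14}$$
By continuity, (14) holds for all pairs of normalized nonzero gradients.

*Step 3: contradiction.* Let $w'$ run through a basis of $\mathcal N_\theta$ made of such gradients. By (14), each $\langle\lambda(w)w,w'\rangle$ is a linear function of $w$. So there is a linear map $\Lambda$ with $\Lambda w=\lambda(w)w$ for all normalized gradients $w$.

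Hence $\lambda(w)$ takes finitely many values, and it is constant by analyticity. Then (14) gives $\Sigma=\lambda\Pi$, contradicting Step 1.

Thus, for almost every dataset, $\chi$ does not vanish at the noise equilibria, so it has no zero. By Theorem 2.3(a), a limit of SGD in $M$ would almost surely be such a zero. ∎

## F. Proof of Theorem 4.3 (universality)

### F.1. The teacher and its gradients

Give each head two private input coordinates. On these, set
$$Q_j^\star=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad K_j^\star=I_2,\qquad v_j^\star=e_1,$$
and set all other entries to zero. The remaining $d-2m$ input coordinates are called *spare*, and their number is chosen later. Each carries a $G$-invariant block of $5m$ parameters: one column of every $Q_j$ and $K_j$, and one entry of every $v_j$. These blocks are normal to $M$. Since $Q_j^\star$ and $K_j^\star$ have rank two, $T\mapsto T\theta^\star$ is a proper embedding.

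**Lemma F.1.** *The gradients $\nabla_\theta g(\theta^\star,X)$ span $\mathcal N_{\theta^\star}$.*

*Proof.* Let $\dot\theta$ be orthogonal to all of them. Put $P_j=Q_j^\top K_j$ and $E_j=\exp(x^\top P_jx)$. The input with tokens $(x,0,\dots,0)$ gives
$$\sum_j\left[\frac{(N-1)E_j}{(E_j+N-1)^2}\,(x^\top\dot P_jx)\langle v_j,x\rangle+\Big(\frac{E_j}{E_j+N-1}+\frac{N-1}N\Big)\langle\dot v_j,x\rangle\right]=0 .$$
The exponents are nonzero quadratic forms in disjoint variables. So the $E_j$ are algebraically independent over $\mathbb R(x)$. The double pole at $E_j=1-N$ shows that $\dot P_j$ is skew. The simple pole then gives $\dot v_j=0$.

Next use the tokens $(x,tz,0,\dots,0)$. The term of order $t$ gives
$$\sum_j\Big(\frac{N-1}{N^2}+\frac{E_j}{(E_j+N-1)^2}\Big)(z^\top\dot P_jx)\langle v_j,x\rangle=0,$$
so $\dot P_j=0$. As $Q_j$ and $K_j$ have full rank, this forces $(\dot Q_j,\dot K_j)=(\xi_jQ_j,-\xi_j^\top K_j)$ for some $\xi_j$. Thus $\dot\theta$ is tangent to $M$. ∎

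**Lemma F.2.** *There is a vector $w_0$ such that, for every $w$ supported on the spare blocks, $w_0+w=\nabla_\theta g(\theta^\star,X)$ for some input $X$.*

*Proof.* Fix the private coordinates of all tokens. This fixes the gradient $w_0$ outside the spare blocks, because the spare weights vanish.

Consider one head, with private tokens $x_i\in\mathbb R^2$ and attention weights $a_{il}$. Put
$$b_{il}=a_{il}\Big\langle v,\;x_l-\sum_{l'}a_{il'}x_{l'}\Big\rangle .$$
If a spare coordinate takes the values $\zeta_i$, the gradient in the five corresponding parameters of this head is $\sum_i\zeta_i\mathsf s_i$, where
$$\mathsf s_i=\Big(K\sum_lb_{il}x_l,\ \ Q\sum_lb_{li}x_l,\ \ \sum_la_{li}\Big).$$
It suffices to make these vectors, stacked over the heads, span $\mathbb R^{5m}$.

Give each head seven positions of its own. At these positions its private tokens are $t\bar x_i$, where the $\bar x_i$ are
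$$\pm e_1,\quad\pm e_2,\quad(1,1),\quad(1,-1),\quad(-2,0).$$
Its private tokens vanish elsewhere. The one remaining position, indexed by $0$, is zero for all heads. The stacked difference $\mathsf s_i-\mathsf s_0$ is then supported on the head that owns position $i$.

The points $\bar x_i$ sum to zero, so each softmax denominator is $N+O(t^4)$. Put $P=Q^\top K$ and
$$B_2=\sum_l\bar x_l\bar x_l^\top\succ0,\qquad B_3=\sum_l\langle v,\bar x_l\rangle\bar x_l\bar x_l^\top=\operatorname{diag}(-6,2).$$
Expanding the exponentials gives
$$\mathsf s_i-\mathsf s_0=\frac{t^4}N\Big(KB_3P^\top\bar x_i,\ \ \langle v,\bar x_i\rangle\,QB_2P\bar x_i,\ \ \tfrac12\bar x_i^\top P^\top B_2P\bar x_i\Big)+O(t^6).$$
The five leading coordinates are two independent linear forms in $\bar x_i$, two independent quadratic forms divisible by $\langle v,\bar x_i\rangle$, and one definite quadratic form. They are a basis of the polynomials of degree at most two without constant term. No nonzero such polynomial vanishes at $\pm e_1$, $\pm e_2$ and $(1,1)$. So for small $t>0$ the differences span $\mathbb R^5$ for each head. ∎

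### F.2. An ideal dataset

Let $A,S\succeq0$ be supported on $\mathcal N_{\theta^\star}$, with $S$ supported on the range of $A$. Define a field $\chi_{A,S}$ by (3), using $H=T^{-\top}AT^{-1}$ and $\Sigma=T^{-\top}ST^{-1}$ at $T\theta^\star$.

We first take $(A,S)$ to be a direct sum of pieces, each in its own spare block. Their fields add. Within a block, let $\mathsf q_{j,1},\mathsf q_{j,2},\mathsf k_{j,1},\mathsf k_{j,2}$ be the coordinate vectors of the columns of $Q_j$ and $K_j$. By (1), gradients in these columns are transformed by $T_j^{-\top}$ and $T_j$ respectively.

*Step 1: pinning.* For each head, take the two pieces $A=S=\mathsf q_{j,1}\mathsf q_{j,1}^\top$ and $A=S=\mathsf k_{j,1}\mathsf k_{j,1}^\top$. They exert no torque. They produce $\chi^0=-\frac14\nabla_M\Phi_0$, where
$$\Phi_0=\sum_j\big(\|T_j^{-\top}e_1\|^2+\|T_je_1\|^2\big)=2m+\sum_j\big\|T_j^{-\top}(T_j^\top T_j-I)e_1\big\|^2 .$$
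The minimizers of $\Phi_0$ form the manifold $M_0=\{T_j^\top T_je_1=e_1\text{ for all }j\}$, and the normal Hessian is positive definite there.

Modulo rotations, $M_0$ is given by $T_j=\operatorname{diag}(1,a_j)$ with $a_j>0$. On it, $h_j=2a_j^2-a_j^{-2}$. So $h$ is a diffeomorphism from $M_0/O_G$ onto $\mathbb R^m$.

*Step 2: prescribing the torque.* For a head $j$, a vector $c\in\mathbb R^m$ and $\beta>0$, consider the piece
$$A=ww^\top+w'w'^\top,\qquad S=\beta\,ww^\top,\qquad w=\mathsf k_{j,1},\qquad w'=\mathsf k_{j,1}+\sum_ic_i\mathsf k_{i,2}.$$
At $T_i=\operatorname{diag}(1,a_i)$, the vector $w$ is unchanged and $c_i$ becomes $c_ia_i$. By (13), with these transformed vectors,
$$\Omega=\frac{\beta\,(w'w^\top-ww'^\top)}{2\big(2+\sum_ic_i^2a_i^2\big)}.$$
Let $J_i$ be the rotation generator of head $i$, which sends $e_1$ to $e_2$. Then $\operatorname{tr}(J_i^\top\Omega)=0$ for $i\ne j$, and
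$$\operatorname{tr}(J_j^\top\Omega)=\frac{\beta\,c_ja_j}{2+\sum_ic_i^2a_i^2}.$$

Take finitely many such pieces. Let $Y$ be their total torque, and put $t_j(a)=\langle Y,J_j\theta\rangle$ on $M_0$. The sign of $c_j$ is free. So, independently for each $j$, the function $t_j/a_j$ can be any real linear combination of the functions
$$\frac1{2+\langle b,z\rangle},\qquad z=(a_1^2,\dots,a_m^2),\quad b\in(0,\infty)^m .$$
On a compact box, the $C^1$-closure of their span contains their derivatives in $b$ and the limits of these as $b\to0$. It therefore contains all monomials in $z$. Hence $(t_1,\dots,t_m)$ can approximate any smooth map in $C^1$ on compact sets.

*Step 3: the torque moves the laws.* Multiply all the $\beta$ by a small $\epsilon>0$. The noise of each new piece adds $\epsilon\beta\|T_je_1\|^2$ to $\Phi$. Lower the noise of the key pinning piece of head $j$ by the same amount. By (4), the total field is then exactly $\chi^0+\epsilon Y$.

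We compute the orthogonal projection of $Y$ onto the tangent space of $M_0$. For head $j$, this space is spanned by $J_j\theta$ and $D_j\theta$, where $D_j$ is the generator $\operatorname{diag}(0,1)$. Different heads are orthogonal. With $\nu_j=2a_j^2+a_j^{-2}$, direct computation gives
$$\|J_j\theta\|^2=\nu_j+2,\qquad\|D_j\theta\|^2=\nu_j,\qquad\langle J_j\theta,D_j\theta\rangle=a_j,$$
$$dh_j[J_j\theta]=0,\qquad dh_j[D_j\theta]=2\nu_j .$$
Also $\langle Y,D_j\theta\rangle=0$, because $D_j$ is symmetric. Solving the $2\times2$ system shows that the projected field satisfies
$$\frac{dh_j}{ds}=-\frac{2a_j\nu_j}{\nu_j(\nu_j+2)-a_j^2}\;t_j(a).\tag{15}$$
The coefficient is smooth and never zero. By Step 2, we can choose the pieces so that (15) is within $\eta/3$ of $F$ in $C^1(B)$. This fixes $d$.

*Step 4: the invariant manifold.* We use the following theorem of Fenichel (1971; 1979).

> Let a smooth field $\chi^0$ vanish on a submanifold $\mathcal S_0$, with transverse eigenvalues of negative real part. Let $Y$ be smooth, and fix a compact ball in $\mathcal S_0$. For small $\epsilon>0$, the field $\chi^0+\epsilon Y$ is tangent to a normally attracting $C^2$ graph over a neighborhood of the ball. As $\epsilon\to0$, this graph tends to $\mathcal S_0$ in $C^2$. The restricted field, divided by $\epsilon$, tends in $C^1$ to the projection of $Y$ onto $T\mathcal S_0$ along the stable eigenspaces. For fixed $\epsilon$, the graph persists with a $C^2$-small change under $C^3$-small perturbations of the field.

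Apply it on $M/O_G$, with $\mathcal S_0=M_0/O_G$. Since $\chi^0$ is a gradient on $M$, its stable spaces are orthogonal to $M_0$. The projection in the theorem is therefore the one computed in (15).

Fix $\epsilon$ small, and let $(A_0,S_0)$ be the resulting pair. Then $\epsilon^{-1}\chi_{A_0,S_0}$ satisfies items 2 and 3 of the theorem with error $2\eta/3$. Every field on $M/O_G$ that is close enough to it in $C^3$, on a fixed compact set, satisfies them with error $\eta$.

### F.3. From the ideal dataset to a teacher dataset

By Lemma F.1, there are finitely many inputs whose gradients $w_i$ make $R=\sum_iw_iw_i^\top$ positive definite on $\mathcal N_{\theta^\star}$. Since $S_0$ is supported on the range of $A_0$, Lemma D.1 shows that
$$\chi_{A_0+\delta R,\,S_0}\to\chi_{A_0,S_0}\qquad(\delta\to0)$$
in $C^3$ on compact sets. Fix $\delta>0$ small. Near $(A_0+\delta R,S_0)$, the field depends smoothly on the pair $(A,S)$.

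By construction, $A_0=\sum_www^\top$ and $S_0=\sum_w\sigma_w^2ww^\top$, for a finite list of vectors $w$ in the spare blocks and numbers $\sigma_w\ge0$. We build the dataset as follows.

- For each $w$, take an input with gradient $w_0+tw$, given by Lemma F.2. Give it weight $t^{-2}$ and noise level $\sigma_w$.
- Add the inputs defining $R$, with weight $\delta$ and noise level zero.

By (6), the resulting pair tends to $(A_0+\delta R,S_0)$ as $t\to\infty$. Fix $t$ large, then increase all noise levels slightly.

Both $H$ and $\Sigma$ are now positive definite on $\mathcal N_{\theta^\star}$. This space contains a full spare block, so
$$\Phi(T\theta^\star)\ge c\sum_j\big(\|T_j\|^2+\|T_j^{-1}\|^2\big)$$
for some $c>0$. Thus $\Phi$ is proper and $M$ is regular.

Finally, normalize the weights to probabilities and multiply all noise levels by a common constant. This multiplies the slow field by a positive factor, which we choose to be $\epsilon^{-1}$. The resulting teacher dataset satisfies items 1–3. ∎
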